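# Noisy Nonlinear Multiview Analysis: An Exact Identifiability Condition for Arbitrarily Dependent Views

Claude

*Autonomous unpublished manuscript*

**Abstract**—Post-nonlinear multiview analysis seeks the common structure of data sets whose channels have passed through unknown monotone distortions. Existing guarantees for removing the distortions rest on a model of the latent signals, such as exact sharing across views, independence, or a parametric law. This work shows that no such model is needed when noise enters before the distortion. We let the latent components have an arbitrary joint law and give a necessary and sufficient condition, stated in terms of the observed data, for each distortion to be identifiable up to an affine map. The noise law is unknown. Apart from nonvanishing conditions, it only needs a characteristic function that decays at least as fast as $\exp(-c|t|^{3/2})$, and the exponent $3/2$ is sharp. For bounded signals in Gaussian noise, a channel is identifiable if and only if it is not independent of the remaining channels; a single dependent bit suffices. For sub-Gaussian signals and finitely valued side information, the only exceptions are mixtures of order statistics. Outside the exceptional class, nonlinear multiview analysis with merely correlated components reduces exactly to linear canonical correlation analysis. We also give a consistent rank-based estimator.

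**Index Terms**—Multiview analysis, post-nonlinear mixture model, identifiability, blind calibration, entire functions.

## I. Introduction

Canonical correlation analysis (CCA) extracts what two views of the same entities have in common. Under linear mixture models, it tolerates colored noise [2] and strong view-specific interference [3]. Real sensors, however, often have unknown nonlinear responses.

Lyu and Fu [1] proved that such channel-wise distortions can be removed up to affine maps, after which linear CCA applies. Their proof differentiates an exact identity between the views. It needs noiseless data, shared components that are exactly equal in both views, continuously varying latent variables, and at least as many channels as components. The first open problem in their conclusion concerns views whose components are similar but not equal.

We study this problem with no assumption at all on the joint law of the latent components. Without noise, nothing can then be learned, because a distorted signal is just another signal. Suppose instead that each sensor adds noise, of unknown law and strength, before distorting its input. Do the data determine the distortion?

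They do, apart from an exceptional class that we determine exactly.

**Contributions**

- **An Exact Identifiability Condition.** Theorem 1 characterizes the identifiable channels. The latent components may be discrete, dependent or heavy-tailed, and they may outnumber the channels. The smoothness exponent required of the noise cannot be lowered (Proposition 1).
- **Description of the Exceptions.** Theorem 2 turns the condition into simple tests. For bounded signals in Gaussian noise, statistical dependence alone is necessary and sufficient. Corollary 2 gives the resulting guarantee for views with correlated components.
- **A Consistent Estimator.** For bounded signals in Gaussian noise, an estimator based on ranks and one bit per sample is consistent. Its rate is polynomial for finite alphabets (Proposition 2).

**Notation** The vector $\boldsymbol y_{-m}$ is $\boldsymbol y$ without its $m$th entry. A function is *entire* if it is holomorphic on $\mathbb C$, and $\|H\|_r=\max_{|z|\le r}|H(z)|$. CDF stands for cumulative distribution function, and $\Phi$ is the standard normal CDF. The positive constants $c,C$ may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$.

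## II. Background

### A. Post-Nonlinear Mixture Models

A post-nonlinear (PNL) mixture is $\boldsymbol y=\boldsymbol g(\boldsymbol A\boldsymbol s)$, where $\boldsymbol g$ applies an unknown invertible function to each entry. Identifiability of $\boldsymbol g$ has been studied for independent sources [4], [5], sources on a simplex [6], and tall mixing matrices with locally free sources [7]. Another approach assumes that the mixtures are Gaussian [8]. In each case, $\boldsymbol A\boldsymbol s$ has a known property that a nonlinear map would destroy.

### B. Nonlinear Multiview Learning

The model of [1] is
$$
\boldsymbol y^{(q)}=\boldsymbol g^{(q)}\big(\boldsymbol A^{(q)}[\boldsymbol s^\top,(\boldsymbol c^{(q)})^\top]^\top\big),\qquad q=1,2,
$$
with shared components $\boldsymbol s$ and interference $\boldsymbol c^{(q)}$. Here the known property is that some linear projections of the two undistorted views coincide.

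For general invertible mixing, exact sharing identifies $\boldsymbol s$ up to an invertible map [9]. Inexact sharing has been treated for independent sources, up to component-wise nonlinear maps [10]. It has also been treated for Gaussian and other Lancaster-type laws, up to affine maps, under a separation condition on the canonical correlations [11], [12].

## III. Proposed Approach

### A. A Noisy Nonlinear Multiview Model

We consider
$$
\boldsymbol y^{(q)}=\boldsymbol g^{(q)}(\boldsymbol x^{(q)}),\qquad
\boldsymbol x^{(q)}=\boldsymbol A^{(q)}\begin{bmatrix}\boldsymbol s^{(q)}\\ \boldsymbol c^{(q)}\end{bmatrix}+\boldsymbol v^{(q)},\qquad q=1,2. \tag{1}
$$
The matrices, the latent dimensions and the joint law of $(\boldsymbol s^{(1)},\boldsymbol s^{(2)},\boldsymbol c^{(1)},\boldsymbol c^{(2)})$ are unknown and unrestricted. Stacking all $M$ channels gives
$$
y_m=g_m(x_m),\quad m=1,\dots,M,\qquad \boldsymbol x=\boldsymbol u+\boldsymbol v, \tag{2}
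$$
where $\boldsymbol u$ is an arbitrary random vector. Each $g_m:\mathbb R\to\mathbb R$ is continuous and strictly monotone. The entries of $\boldsymbol v$ are independent, $\boldsymbol v$ is independent of $\boldsymbol u$, and each $v_m$ is admissible in the following sense.

**Definition 1 (Admissible Noise).** A random variable $v$ is *admissible* if it has a continuous positive density and, for some $c,C>0$,
$$
0<|\mathbb E e^{itv}|\le C\exp(-c|t|^{3/2})\quad\text{for almost every }t\in\mathbb R. \tag{3}
$$

Examples are Gaussian noise, finite Gaussian mixtures, and symmetric stable noise of index at least $3/2$. Model (2) also covers Gaussian noise with any positive definite covariance, as in [2]. Such noise contains a small white Gaussian part, and the rest can be moved into $\boldsymbol u$.

### B. Proposed Formulation

Our criterion asks only that the corrected data look like some signal plus sensor noise:
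$$
\begin{aligned}
\text{find}\quad& f_m:g_m(\mathbb R)\to\mathbb R\ \text{ continuous and strictly monotone},\quad m=1,\dots,M,\\
\text{s.t.}\quad& \boldsymbol f(\boldsymbol y)\text{ has the law of }\tilde{\boldsymbol u}+\tilde{\boldsymbol v},\text{ where }\tilde{\boldsymbol v}\text{ is independent of }\tilde{\boldsymbol u}\\
&\text{and has independent admissible entries.}
\end{aligned}\tag{4}
$$
The interval $g_m(\mathbb R)$ is observable, being the interior of the support of $y_m$. The feasible solutions of (4) are exactly the inverse distortions of the models (2) that produce the observed law. Channel $m$ is called *identifiable* if $f_m\circ g_m$ is affine for every feasible $\boldsymbol f$.

### C. Nonlinearity Removal

We begin with a case in which identification fails despite strong dependence.

**Example 1 (Order Statistics).** Let $a_1,a_2$ be i.i.d. with any law, let $n_1,n_2$ be standard Gaussian, and let $w$ be a fair bit, all independent. Let $x$ be the larger of $a_1+n_1$ and $a_2+n_2$ if $w=1$, and the smaller if $w=0$.

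The average $v=(n_1+n_2)/2$ is independent of $(x-v,w)$, so $x$ is a signal plus Gaussian noise. Let $T$ be the CDF of $a_1+n_1$. Given $w$, the CDF of $T(x)$ is $t^2$ or $2t-t^2$, whatever the law of $a_1$. Two choices of that law therefore give models that differ by a monotone map, which in general is not affine.

The conditional CDFs in this example become polynomials on a bounded interval. The general obstruction has entire functions in place of polynomials.

**Definition 2 (Degenerate Pair).** Let $y=g(x)$ be a channel and $w$ a random vector. The pair $(y,w)$ is *degenerate* if there is a homeomorphism $T:g(\mathbb R)\to(0,1)$ such that, for almost every value of $w$, the conditional CDF of $T(y)$ agrees on $(0,1)$ with an entire function.

Degeneracy depends only on the law of $(y,w)$. An independent pair is degenerate, as one sees by taking $T$ to be the CDF of $y$.

**Theorem 1 (Nonlinearity Removal).** *Under model (2), channel $m$ is identifiable if and only if $(y_m,\boldsymbol y_{-m})$ is not degenerate. More precisely:*

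*(i) If $(y_m,w)$ is not degenerate for some measurable function $w$ of $\boldsymbol y_{-m}$, then every feasible solution of (4) satisfies*
$$f_m\circ g_m(\xi)=a_m\xi+d_m,\qquad a_m\ne0 .$$

*(ii) If $(y_m,\boldsymbol y_{-m})$ is degenerate, there is a feasible solution with $f_m\circ g_m$ not affine and $f_j=g_j^{-1}$ for $j\ne m$. If $\boldsymbol v$ is Gaussian, then $\tilde{\boldsymbol v}$ can be taken Gaussian.*

*Proof:* See Appendices B and C. ∎

The idea behind (i) is as follows. The conditional CDFs of $x_m$ trace out a curve, which for binary $w$ is a receiver operating characteristic. This curve is observable, since $g_m$ changes only its parametrization. The noise makes the true parametrization entire, with limited growth. We show that any two entire parametrizations factor through a common one. The growth limit then forces the factors to be affine, unless they map the real line onto a bounded interval.

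The next theorem shows how restrictive degeneracy is. Let $\varrho_k$ be the distance, in operator norm, from the map $\psi(y)\mapsto\mathbb E[\psi(y)\mid w]$ on $L^2$ to the operators of rank at most $k$. These numbers are the nonlinear canonical correlations of $(y,w)$.

**Theorem 2 (The Exceptions).** *Let $y=g(u+v)$, where $v$ is admissible and independent of $(u,w)$.*

*(a) Suppose that $v$ is Gaussian and that $u$ is bounded above or bounded below. Then $(y,w)$ is degenerate if and only if $y$ and $w$ are independent.*

*(b) Suppose that $v$ is Gaussian and that one tail of $u$ is sub-Gaussian. Then $(y,w)$ is degenerate if and only if Definition 2 holds with polynomials of uniformly bounded degree. For finitely valued $w$, this is equivalent to the following: given $w$, the law of $y$ is a mixture of the order statistics of $n$ i.i.d. variables, where only the mixture weights depend on $w$.*

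*(c) In general, if $(y,w)$ is degenerate, then the conditional median of $u+v$ given $w$ is essentially bounded, and $\varrho_k\le C\exp(-ck^{3/2})$.*

*Proof:* See Appendix D. ∎

For example, a jointly Gaussian pair with correlation $\gamma\neq0$ has $\varrho_k=|\gamma|^k$, so it is not degenerate. For bounded signals, such as symbols from a constellation or abundances on a simplex, the answer is especially simple.

**Corollary 1 (Bounded Components).** *Suppose that the latent components in (1) are bounded and the noise is Gaussian with independent entries. Then channel $m$ is identifiable if and only if $y_m$ is not independent of $\boldsymbol y_{-m}$.*

*If the noise is instead colored within each view, with positive definite covariances, and independent across views, then every channel that is not independent of the other view is identifiable.*

*Proof:* Combine Theorems 1 and 2(a). For the second claim, let $w$ be the other view. The entire noise of channel $m$ is then independent of its bounded signal and $w$ jointly, so Theorem 2(a) applies. ∎

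One channel per view is enough, and so is a single bit computed from the other view. The first claim does not use the division into views, so it also covers noisy single-view PNL mixtures with bounded sources.

**Proposition 1 (Sharpness).** *Theorem 1(i) is false if the exponent $3/2$ in (3) is replaced by any $\alpha\in(1,3/2)$. There is then a two-channel model with $(y_1,y_2)$ not degenerate and a feasible solution with $f_1\circ g_1(\xi)=\xi+\xi^3$.*

*Proof:* See Appendix E. ∎

We now return to views with similar but unequal components $\boldsymbol s^{(1)},\boldsymbol s^{(2)}\in\mathbb R^K$. Let $\boldsymbol A_s^{(q)}$ denote the first $K$ columns of $\boldsymbol A^{(q)}$.

**Corollary 2 (Subspace Identifiability).** *Suppose that no pair $(y_m,\boldsymbol y_{-m})$ is degenerate and that the latent components and the noise have finite variances. For every feasible $\boldsymbol f$, linear CCA gives the same canonical correlations and centered variates on $\boldsymbol f^{(1)}(\boldsymbol y^{(1)}),\boldsymbol f^{(2)}(\boldsymbol y^{(2)})$ as on $\boldsymbol x^{(1)},\boldsymbol x^{(2)}$.*

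*Suppose further that $\boldsymbol c^{(1)}$, $\boldsymbol c^{(2)}$ and $(\boldsymbol s^{(1)},\boldsymbol s^{(2)})$ are mutually uncorrelated, and that $\operatorname{Cov}(\boldsymbol s^{(1)},\boldsymbol s^{(2)})$ and both $\boldsymbol A_s^{(q)}$ have rank $K$. Then exactly $K$ canonical correlations are nonzero. The corresponding variates of view $q$ equal $\boldsymbol\Theta^{(q)}\hat{\boldsymbol s}^{(q)}$, where $\boldsymbol\Theta^{(q)}$ is nonsingular and $\hat{\boldsymbol s}^{(q)}$ is the centered linear least-squares estimate of $\boldsymbol s^{(q)}$ from the undistorted view $\boldsymbol x^{(q)}$.*

*Proof:* By Theorem 1, $\boldsymbol f^{(q)}(\boldsymbol y^{(q)})$ is an invertible affine image of $\boldsymbol x^{(q)}$, and CCA is invariant under such maps. Under the further assumptions,
$$\operatorname{Cov}(\boldsymbol x^{(1)},\boldsymbol x^{(2)})=\boldsymbol A_s^{(1)}\operatorname{Cov}(\boldsymbol s^{(1)},\boldsymbol s^{(2)})(\boldsymbol A_s^{(2)})^\top$$
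has rank $K$. The canonical directions of view $q$ therefore span the range of $\operatorname{Cov}(\boldsymbol x^{(q)})^{-1}\boldsymbol A_s^{(q)}$. The coefficient vectors of $\hat{\boldsymbol s}^{(q)}$ span the same space. ∎

**Remark 1.** The channel-wise structure of [1] is essential. Write points of $\mathbb R^3$ as $(\zeta,t)\in\mathbb C\times\mathbb R$. For small $\epsilon>0$, let $w$ select one of the four Gaussian densities proportional to $\exp(-|\zeta|^2-t^2+\epsilon Q)$, where $Q$ is $0$, $t$, $\operatorname{Re}[\zeta(t-i)]$ or $\operatorname{Im}[\zeta(t-i)]$. The posterior law of $w$ determines $(\zeta,t)$. Yet the non-affine map $(\zeta,t)\mapsto\big(\zeta\frac{t-i}{t+i},t\big)$ preserves norm and volume and sends all four laws to Gaussian laws. Both families have the form of a signal plus white Gaussian noise.

### D. Related Works

The results in [9]–[12] allow more general mixing than (2), but they constrain the latent law. Theorem 1 keeps the PNL structure and removes those constraints. It also addresses the component-wise ambiguity that [10] leaves with two noisy views.

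Transformation models [13] and the PNL causal model [14] assume that $x$ is a function of $w$ plus an independent error. Here the whole conditional law of $u$ may vary with $w$. Noise has been used to calibrate cameras, through the symmetry of its distribution at a fixed input [15]; we observe no fixed input. Analytic continuation gives identifiability for piecewise affine images of Gaussian mixtures [16] and for deconvolution with unknown noise [17].

Lemma 1 below uses the classical Riemann surface of function elements [18]. Related factorization theorems are due to Eremenko and Rubel [19], Beardon and Ng [20], and Stephenson (see [21]). The growth inequality for compositions is Pólya's [22]. Lemma 3 inverts a convolution by a differential operator of infinite order, in the manner of Hirschman and Widder [23].

## IV. Practical Implementation

We give a finite-sample version of (4) for one channel $y=g(u+v)$ with Gaussian noise. After absorbing scale and sign into $g$, assume that $v$ is standard and $g$ is increasing. Assume that $|u|\le B$ with $B$ known. Let $w\in\{0,1\}$ be computed from the other channels and not independent of $y$.

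Let $\mathcal P$ be the set of pairs $\theta=(\mu_0,\mu_1)$ of probability measures on $[-B,B]$, and put $F_{\theta,j}=\Phi*\mu_j$. Given $N$ i.i.d. samples, let $\hat G_j$ be the empirical CDF of $y$ among those with $w=j$. Consider
$$
\operatorname*{minimize}_{\theta\in\mathcal P,\ f}\quad\max_{j=0,1}\ \sup_{\eta\in\mathbb R}\big|F_{\theta,j}(f(\eta))-\hat G_j(\eta)\big|, \tag{5}
$$
where $f:\mathbb R\to[-\infty,\infty]$ is nondecreasing. The fit of $\theta$ depends only on the ranks and the bits.

**Proposition 2 (Consistency).** *Let $(\hat\theta,\hat f)$ attain the infimum in (5) to within $1/N$. Fix $R>0$ and put*
$$e_N=\inf_{d\in\mathbb R}\ \sup_{|\xi|\le R}|\hat f\circ g(\xi)-\xi-d| .$$
*Then $e_N\to0$ almost surely. If $u$ takes at most $L$ values and $\mathcal P$ is restricted to measures with at most $L$ atoms, then $e_N=O(N^{-\kappa})$ almost surely, for some $\kappa>0$ that may depend on the model.*

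*Proof:* See Appendix F. ∎

## V. Conclusion

We determined exactly when the distortions of a noisy post-nonlinear multiview model are identifiable, with no assumption on the latent law. For bounded components in Gaussian noise, any statistical dependence does the work of exact sharing.

Some questions remain open. We have no rate for general bounded signals, and the role of analytic continuation suggests that the worst-case rate is slow. We have not studied the cost of solving (5) or tested it numerically. Noise added after the distortion is not covered.

## Appendix A: Preliminaries

We use four classical facts. For (F2) see [22]; for the others see [24], [25].

**(F1) Phragmén–Lindelöf.** Let $H$ be entire and nonconstant. If $H$ is bounded on a half-line, then $\log\|H\|_r\ge c\sqrt r$ for all large $r$. If $H$ is bounded on $\mathbb R$, then $\log\|H\|_r\ge cr$ for all large $r$.

**(F2) Pólya.** For each nonconstant entire $p$ there are $c,r_0>0$ such that $\|H\circ p\|_r\ge\|H\|_{c\|p\|_{r/2}}$ for all entire $H$ and all $r\ge r_0$.

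**(F3) Indicator.** Let $H$ be nonconstant, entire of exponential type, and real and bounded on $\mathbb R$. Then there is $\tau>0$ such that $\limsup_{r\to\infty}r^{-1}\log|H(re^{i\vartheta})|=\tau|\sin\vartheta|$ for all $\vartheta$.

**(F4) Carlson.** Let a function be continuous on a closed half-plane, holomorphic inside, and of exponential type. If it decays exponentially along the boundary line, it vanishes identically.

Let $x=u+v$, with $v$ admissible and independent of $(u,w)$. Let $F_v$ be the CDF of $v$ and $\mu_w$ the conditional law of $u$. The conditional CDF of $x$ is $F_w=F_v*\mu_w$, and $F_w'>0$ on $\mathbb R$. By Fourier inversion, $F_w'$ is entire and
$$|F_w'(z)|\le C\int e^{|t||\operatorname{Im}z|-c|t|^{3/2}}dt .$$
Integrating along vertical segments gives, uniformly in $w$,
$$
|F_w(z)|\le C\exp(C|\operatorname{Im}z|^\rho) \tag{6}
$$
with $\rho=3$. For Gaussian noise we take $\rho=2$. For standard Gaussian noise, more precisely,
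$$
|F_w(z)|\le(1+|z|)\,e^{(\operatorname{Im}z)^2/2}. \tag{7}
$$
We discard null sets of values of $w$ without further mention, and label one remaining value $0$.

**Lemma 1 (Common Factor).** *Let $(F_w)$ and $(\tilde F_w)$ be families of nonconstant entire functions, real on $\mathbb R$, with $F_0'>0$ on $\mathbb R$. Let $h$ be an increasing homeomorphism of $\mathbb R$ onto an interval, with $F_w=\tilde F_w\circ h$ on $\mathbb R$ for all $w$. Then there are entire functions $H_w,p,\tilde p$, real on $\mathbb R$, such that*
$$
F_w=H_w\circ p,\quad \tilde F_w=H_w\circ\tilde p\ \text{ on }\mathbb C,\qquad p=\tilde p\circ h,\quad p'>0\ \text{ on }\mathbb R .
$$

*Proof:* *Step 1: a Riemann surface.* An *element* is a family $\Gamma=(\Gamma_w)$ of functions holomorphic on a common disc about $0$, such that:

- $\Gamma_0(\tau)=b+\tau^n$ for some $b\in\mathbb C$ and $n\ge1$;
- no $n$th root of unity $\omega\ne1$ satisfies $\Gamma(\omega\tau)\equiv\Gamma(\tau)$.

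Identify two elements if they agree near $0$ after multiplying $\tau$ by an $n$th root of unity. Let $\mathcal E$ be the set of classes.

For $\tau_0\ne0$ in the disc, re-expanding $\Gamma$ at $\tau_0$ in the coordinate $\Gamma_0-\Gamma_0(\tau_0)$ gives an element $[\Gamma,\tau_0]$ with $n=1$. Put $[\Gamma,0]=\Gamma$. The map $\tau_0\mapsto[\Gamma,\tau_0]$ is injective. Indeed, $[\Gamma,\tau_0]=[\Gamma,\tau_1]$ with $\tau_0\neq0$ forces $\tau_1=\omega\tau_0$, where $\omega^n=1$ and $\Gamma(\omega\tau)\equiv\Gamma(\tau)$.

Use these maps as charts. The transition maps are holomorphic: near an element with $n=1$, the value of $\Gamma_0$ is a coordinate in every chart, and near any other element the transitions are rotations.

The space $\mathcal E$ is Hausdorff. Elements with different $b$ are separated by the value of $\Gamma_0$. Suppose that $\Gamma,\Gamma^*$ have the same $b$ and that their charts over a small disc about $b$ meet away from the centers. After rotations,
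$$\Gamma(e^{\lambda/n})=\Gamma^*(e^{\lambda/n^*})$$
for $\lambda$ in an open set, and hence on a left half-plane. The least $j\ge1$ for which $2\pi ij$ is a period equals $n$ on the left and $n^*$ on the right. So $n=n^*$ and the two elements coincide.

The evaluation maps $\hat H_w:\Gamma\mapsto\Gamma_w(0)$ are holomorphic on $\mathcal E$.

*Step 2: two maps into one component.* Near any $z_0\in\mathbb C$, choose a coordinate $s$ with $F_0=F_0(z_0)+s^k$. The $k$th roots of unity that leave every $F_w$ invariant form a group, say of order $l$. Then $F_w=\Gamma_w(s^l)$ for an element $\Gamma$, and we set $\pi(z_0)=\Gamma$. In these charts $\pi$ is $s\mapsto s^l$. Thus $\pi:\mathbb C\to\mathcal E$ is holomorphic and $F_w=\hat H_w\circ\pi$. Define $\tilde\pi$ from $(\tilde F_w)$ in the same way.

If $\xi$ is real and $\tilde F_0'(h(\xi))\ne0$, then $F_w\circ F_0^{-1}=\tilde F_w\circ\tilde F_0^{-1}$ near $F_0(\xi)$. This says that $\pi(\xi)=\tilde\pi(h(\xi))$. Such $\xi$ are dense, so $\pi=\tilde\pi\circ h$ on $\mathbb R$. Hence both maps take values in one connected component $\mathcal R$ of $\mathcal E$.

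*Step 3: uniformization.* The universal cover of $\mathcal R$ is not the sphere, because $\hat H_0$ is nonconstant. It is not the disc, by Liouville's theorem applied to a lift of $\pi$. So it is $\mathbb C$. Let $H_w$ be the pullback of $\hat H_w$, and lift $\pi,\tilde\pi$ to entire functions $p,\tilde p$ with $p(0)=\tilde p(h(0))$. Uniqueness of lifts gives $p=\tilde p\circ h$ on $\mathbb R$.

Conjugating Taylor coefficients is an antiholomorphic involution of $\mathcal E$ that fixes $\pi(\mathbb R)$ pointwise. It therefore preserves $\mathcal R$. Its lift that fixes $p(0)$ has the form $\zeta\mapsto a\bar\zeta+b$ and fixes $p(\mathbb R)$ pointwise. So $p(\mathbb R)$ lies in a line, which an affine change of coordinate makes the real line.

Since $F_0'=H_0'(p)\,p'$, the derivative $p'$ has no real zero, and we may take it positive. Finally, $\tilde p$ and $H_w$ are real on an interval, hence on $\mathbb R$. ∎

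**Lemma 2 (Normal Form).** *If $(y,w)$ is degenerate, then $F_w=H_w\circ p$ with $H_w$ and $p$ entire, $p'>0$ on $\mathbb R$, $p(\mathbb R)=(0,1)$ and $p(\mathbb C)=\mathbb C$. Moreover, any family of CDFs that satisfies (6) and factors in this way has $H_w(0)=0$, $H_w(1)=1$ and, uniformly in $w$,*
$$
|H_w(\zeta)|+|H_w'(\zeta)|\le C\exp\big(C\log^\rho(2+|\zeta|)\big). \tag{8}
$$

*Proof:* We may assume that $h=T\circ g$ is increasing. Apply Lemma 1, taking for $\tilde F_w$ the entire functions in Definition 2. Then $p=\tilde p\circ h$ is bounded on $\mathbb R$, and we normalize its range to $(0,1)$. The values $H_w(0)$ and $H_w(1)$ follow by continuity.

By (F1), $\|p\|_r\ge e^{cr}$ for large $r$. Then (F2) and (6) bound $H_w$ as in (8), and Cauchy's estimate bounds $H_w'$.

Since $\|H_0\|_r\ge cr$ for large $r$, (F2) and (6) also show that $p$ has finite order. Suppose that $p$ omits a value $a$. It also omits $\bar a$, so $a$ is real by Picard's theorem. By Hadamard's theorem, $p=a+e^P$ with $P$ a polynomial. On $\mathbb R$, the polynomial $\operatorname{Re}P=\log|p-a|$ is then strictly monotone and bounded above, which is impossible. ∎

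**Lemma 3 (Extracting Noise).** *Let $1<\alpha\le2$ and $\rho=\alpha/(\alpha-1)$. Let $(d_w)$ be a measurable family of probability densities that extend to entire functions and satisfy, uniformly in $w$,*
$$
|d_w(\xi+z)|\le C\exp(C|z|^\rho)\,d_w(\xi),\qquad \xi\in\mathbb R,\ z\in\mathbb C. \tag{9}
$$
*Then $d_w=\nu*m_w$ for a measurable family of probability densities $m_w$ and a single continuous positive density $\nu$. The characteristic function of $\nu$ is positive and at most $C\exp(-c|t|^\alpha)$. If $\alpha=2$, then $\nu$ is Gaussian.*

*Proof:* Cauchy's estimate on the circle $|z|=n^{1/\rho}$ gives
$$|d_w^{(n)}(\xi)|\le C^nn^{n/\alpha}d_w(\xi),\qquad n\ge1 .$$
Put $E(t)=e^{t^2}$ if $\alpha=2$, and $E(t)=\prod_{j\ge1}(1+t^2j^{-2/\alpha})$ otherwise. Then $|E(t)|\le e^{C|t|^\alpha}$ on $\mathbb C$ and $E(t)\ge ce^{c|t|^\alpha}$ on $\mathbb R$. For the product, the upper bound follows by comparing the sum of logarithms with an integral. The lower bound holds because the first $\lfloor|t|^\alpha\rfloor$ factors are at least $2$.

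The Taylor coefficients of the even function $E$ therefore satisfy $e_0=1$ and $|e_n|\le C^nn^{-n/\alpha}$. For small $\delta>0$, independent of $w$, the real series
$$m_w=\sum_{n\ge0}e_n(i\delta)^nd_w^{(n)}$$
is dominated by a multiple of $d_w$ and satisfies $|m_w-d_w|\le d_w/2$. So $m_w\ge0$. Its Fourier transform is $E(\delta t)$ times that of $d_w$, and in particular it has mass one.

Finally, $1/E(\delta t)$ is the characteristic function of a Gaussian variable or of a convergent sum of independent Laplace variables. Its density $\nu$ has the stated properties. ∎

## Appendix B: Proof of Theorem 1(i)

Let $\boldsymbol f$ be feasible and $h=f_m\circ g_m$. Replacing $f_m$ by $-f_m$ if needed, assume that $h$ is increasing. It maps onto $\mathbb R$, because $h(x_m)$ has a positive density.

In both (2) and (4), $w$ is a function of the other channels. So in each representation, the noise of channel $m$ is independent of its signal and $w$ jointly. The conditional CDFs $F_w$ of $x_m$ and $\tilde F_w$ of $h(x_m)$ therefore both satisfy (6) with $\rho=3$, and $F_w=\tilde F_w\circ h$.

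Apply Lemma 1 and put $I=p(\mathbb R)=\tilde p(\mathbb R)$. On $I$, the conditional CDF of $p(x_m)$ is the entire function $H_w$. If $I$ were bounded, $(y_m,w)$ would be degenerate. So $I$ contains a half-line, on which $0<H_0<1$.

By (F1), (F2) and (6), $\|p\|_{r/2}^{1/2}\le Cr^3$ for large $r$. Hence $p$ is a polynomial. Being increasing, it has odd degree, and $I=\mathbb R$. The second part of (F1) now gives $\|p\|_{r/2}\le Cr^3$. So $p$ has degree $1$ or $3$.

Suppose that $p$ is cubic, with leading coefficient $a>0$. Every $\zeta$ has a preimage with $|z|^3\le C(1+|\zeta|)$, so $H_0$ has exponential type by (6). For fixed $\vartheta\in(0,\pi)$ and $r\to\infty$, the point $re^{i\vartheta}$ has a preimage
$$z=(1+o(1))\,(r/a)^{1/3}e^{i\vartheta/3}.$$
Then (F3) and (6) give
$$\tau\sin\vartheta\le(C/a)\sin^3(\vartheta/3)$$
with $\tau>0$. This fails for small $\vartheta$, so $p$ is affine.

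The same argument shows that $\tilde p$ is affine. Hence so is $h=\tilde p^{-1}\circ p$. ∎

## Appendix C: Proof of Theorem 1(ii)

Apply Lemma 2 with side information $\boldsymbol x_{-m}$, and let $p$ be the resulting function. We will replace $p$ by a slowly varying function, so that Lemma 3 applies.

*Step 1: conditioning on the noiseless signals.* Let $p(z)=p(z')$, and put
$$D=F_{v_m}(z-u_m)-F_{v_m}(z'-u_m).$$
This random variable is bounded by (6), and $\mathbb E[D\mid\boldsymbol x_{-m}]=0$. Hence, for all $\boldsymbol t$,
$$
0=\mathbb E\big[De^{i\boldsymbol t^\top\boldsymbol x_{-m}}\big]=\mathbb E\big[De^{i\boldsymbol t^\top\boldsymbol u_{-m}}\big]\;\mathbb E e^{i\boldsymbol t^\top\boldsymbol v_{-m}}.
$$
The last factor is nonzero almost everywhere. By Fourier uniqueness, $\mathbb E[D\mid\boldsymbol u_{-m}]=0$.

From now on, let $w=\boldsymbol u_{-m}$. Apply the preceding identity to a countable dense subset of $\{(z,z'):p(z)=p(z')\}$. It follows that, for almost every $w$, the function $F_w$ is constant on the fibers of $p$.

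Since $p$ is onto $\mathbb C$, we can write $F_w=H_w\circ p$ with $H_w$ defined on $\mathbb C$. In a local coordinate with $p=\zeta_0+s^k$, the function $F_w$ is a holomorphic function of $s^k$. So $H_w$ is entire, and Lemma 2 gives (8).

*Step 2: the zeros of $H_w'$.* No $t\in(0,1)$ lies in the closure of the set of all zeros of the functions $H_w'$. Otherwise, by (8) and Montel's theorem, some sequence $H_{w_j}$ would converge locally uniformly to a function $H$ with $H'(t)=0$, $H(0)=0$ and $H(1)=1$.

The limit $H\circ p$ of the $F_{w_j}$ would then be a proper CDF. So the laws $\mu_{w_j}$ would be tight, and $H\circ p=F_{v_m}*\mu$ for some law $\mu$. This function has a positive derivative everywhere, a contradiction.

Let $\mathcal H$ consist of all the functions $H_w(\zeta)$ and $H_w(\zeta^2)$. They satisfy (8), take the values $0$ and $1$ at $0$ and $1$, and increase on $(0,1)$. Let $Z$ be the closure of the set formed by $0$, $1$ and all zeros of $H'$ for $H\in\mathcal H$. Put $r(t)=\operatorname{dist}(t,Z)$. This function is $1$-Lipschitz, vanishes at $0$ and $1$, and satisfies $0<r\le1/2$ on $(0,1)$.

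*Step 3: a relative bound.* We claim that, uniformly over $H\in\mathcal H$, $t\in(0,1)$ and $\zeta\in\mathbb C$,
$$
|H'(t+r(t)\zeta)|\le C\exp\big(C\log^\rho(2+|\zeta|)\big)H'(t). \tag{10}
$$
Choose $t_0\in[0,1]$ with $H'(t_0)\ge1$. Write $H'=PV$, where $P$ is the monic polynomial formed from the zeros of $H'$ in $|\zeta|\le3$. Jensen's formula at $t_0$, together with (8), bounds $\deg P$ by a constant $n_0$.

Since $|P|\ge1$ for $|\zeta|\ge4$, the maximum principle shows that $V$ obeys a bound of the form (8). Also, $|V(t_0)|\ge4^{-n_0}$. Harnack's inequality for the positive harmonic function $\log(C/|V|)$ on $|\zeta|<3$ then gives $|V|\ge c$ on $[0,1]$.

Each zero $a$ of $P$ satisfies $|t+r(t)\zeta-a|\le(1+|\zeta|)|t-a|$. Multiplying these estimates proves (10).

*Step 4: a slowly varying parametrization.* For $\epsilon\in(0,1]$, solve
$$\psi_0'=\epsilon\,r(\psi_0)^2,\qquad\psi_0(0)=1/2 .$$
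The solution is an increasing bijection from $\mathbb R$ to $(0,1)$. The function $1/r(\psi_0)$ is $1$-Lipschitz and at least $1$. Therefore, for real $\xi$ and $s$,
$$
(1+|s|)^{-2}\le\frac{\psi_0'(\xi+s)}{\psi_0'(\xi)}\le(1+|s|)^2. \tag{11}
$$
Let $k(z)$ be the multiple of $(\sin z/z)^6$ with integral one on $\mathbb R$. It satisfies $|k(z)|\le Ce^{6|z|}(1+|z|)^{-6}$. The function $\psi=k*\psi_0$ is entire and maps $\mathbb R$ increasingly onto $(0,1)$. By (11), with absolute constants,
$$
\psi'(\xi)\ge c\psi_0'(\xi),\qquad|\psi'(\xi+z)|\le Ce^{7|z|}\psi_0'(\xi),\qquad|\psi(\xi)-\psi_0(\xi)|\le C\psi_0'(\xi). \tag{12}
$$
Fix $\epsilon$ so small that the last bound is at most $r(\psi_0(\xi))/2$. Then $r(\psi)\ge r(\psi_0)/2\ge\psi_0'$, and so
$$|\psi(\xi+z)-\psi(\xi)|\le Ce^{8|z|}\,r(\psi(\xi)).$$
Insert this into (10) with $t=\psi(\xi)$, and use (12). It follows that the densities $(H\circ\psi)'$, $H\in\mathcal H$, satisfy (9) uniformly.

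*Step 5: the alternative model.* Write $\psi^2$ for the pointwise square, and put
$$h_1=\psi^{-1}\circ p,\qquad h_2=(\psi^2)^{-1}\circ p .$$
Given $w$, the CDFs of $h_1(x_m)$ and $h_2(x_m)$ are $H_w(\psi)$ and $H_w(\psi^2)$. Apply Lemma 3 with $\alpha=3/2$, or with $\alpha=2$ if $v_m$ is Gaussian.

For $j=1,2$, the lemma shows that $(h_j(x_m),\boldsymbol u_{-m})$ has the law of $(\tilde u_m+\tilde v_m,\boldsymbol u_{-m})$. Here $\tilde v_m$ is admissible, is independent of $(\tilde u_m,\boldsymbol u_{-m})$, and is Gaussian when $\alpha=2$. Adding the independent noise $\boldsymbol v_{-m}$ shows that $f_m=h_j\circ g_m^{-1}$, with the true inverses on the other channels, is feasible.

If both $h_1$ and $h_2$ were affine, then $\psi(\xi)^2=\psi(a\xi+b)$ for some $a>0$ and $b$. The map $\xi\mapsto a\xi+b$ could have no fixed point, since $0<\psi<1$. So $a=1$, $b<0$ and $\psi(nb)=\psi(0)^{2^n}$. But (11) and (12) give $\psi(\xi)\ge c/(1+|\xi|)$, a contradiction. Hence at least one $h_j$ is not affine. ∎

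## Appendix D: Proof of Theorem 2

Independent pairs are degenerate, and so are pairs with polynomial conditional CDFs. Mixtures of order statistics are of the latter kind: take $T$ to be the parent CDF, which is continuous and strictly increasing on $g(\mathbb R)$ because the CDF of $y$ is.

For the remaining claims, assume degeneracy and take $p,H_w$ from Lemma 2. By (8), $\bar H=\mathbb EH_w$ is entire, and $\bar H\circ p$ is the CDF of $u+v$. In (a) and (b), we may assume that $v$ is standard and that the hypothesis concerns the lower tail.

*(a)* Suppose that $u\ge-B$ and that $y,w$ are dependent. Then $H_w\ne H_{w'}$ for some $w,w'$. These functions are linearly independent, since both equal $1$ at $1$.

Let $k\ge1$ be the smaller of their orders of vanishing at $0$, say that of $H_w$. Some combination $H=H_{w'}-\gamma H_w\not\equiv0$ vanishes to order at least $k+1$. As $\xi\to-\infty$, the function $F=H\circ p$ satisfies
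$$|F(\xi)|\le Cp(\xi)^{k+1}\le CF_w(\xi)^{1+1/k}\le C\,\Phi(\xi+B)^{1+1/k}\le Ce^{-b\xi^2}$$
for some $b>1/2$.

Choose $b'\in(1/2,b)$. The function $F(z)e^{b'z^2}$ is $O(e^{-c|z|^2})$ on the negative real axis and, by (7), on the positive imaginary axis. It is $O(e^{C|z|^2})$ in the quadrant between them. Applying (F4) in the variable $z^2$ gives $F\equiv0$, a contradiction.

*(b)* Here $\bar H(p(\xi))\le Ce^{-c\xi^2}$ for $\xi\le0$. Since $\bar H$ vanishes to finite order at $0$, also $p(\xi)\le Ce^{-c\xi^2}$ there.

Consider the disc $|z|<R$ slit along $[-R/2,-R/4]$. The harmonic measure $\omega\in(0,1)$ of the slit, seen from $0$, does not depend on $R$. The two-constants theorem gives
$$\log p(0)\le\omega(C-cR^2)+(1-\omega)\log\|p\|_R .$$
So $\|p\|_R\ge e^{cR^2}$ for large $R$. By (F2) and (7), $\|H_w\|_r\le Cr^C$ for large $r$, uniformly in $w$. Hence the $H_w$ are polynomials of bounded degree.

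Each $H_w'$ is $t^a(1-t)^b$ times a polynomial that is positive on $[0,1]$. By Bernstein's theorem [26], for every sufficiently large $n$ it is a nonnegative combination of the functions $t^{j-1}(1-t)^{n-j}$, $1\le j\le n$. After normalization, these are the densities of the order statistics of $n$ uniform variables. If $w$ takes finitely many values, one $n$ serves for all of them.

*(c)* By (8), $H_w(t)\le Ct$ and $1-H_w(t)\le C(1-t)$ on $[0,1]$. So the conditional medians of $p(u+v)$ stay in a compact subset of $(0,1)$, which proves the first claim.

Write $\bar H'(t)=t^a(1-t)^b\bar V(t)$ with $\bar V>0$ on $[0,1]$. By Fatou's lemma, almost every $H_w'$ vanishes to order at least $a$ at $0$ and at least $b$ at $1$. Thus $H_w'=t^a(1-t)^bV_w$, where $V_w$ is entire and obeys a bound of the form (8) with $\rho=3$.

Cauchy's estimate on a circle of radius $e^{c\sqrt j}$, with $c$ small, bounds the $j$th Taylor coefficient of $V_w$ by $C\exp(-cj^{3/2})$. In the coordinate $t$, the conditional expectation operator is
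$$\chi\mapsto\int_0^1\chi(t)\,\frac{V_w(t)}{\bar V(t)}\,\bar H'(t)\,dt .$$
Keeping the first $k$ Taylor terms of $V_w$ gives an operator of rank at most $k$, with error at most $C\exp(-ck^{3/2})$. ∎

## Appendix E: Proof of Proposition 1

Put $\rho=\alpha/(\alpha-1)>3$ and $\gamma=6/\rho\in(0,2)$. The Mittag-Leffler function $E_\gamma$ is entire and real on $\mathbb R$, with $E_\gamma(0)=1$. It is $O(\exp|z|^{1/\gamma})$ on $\mathbb C$, and $O((1+|z|)^{-1})$ in a sector about the negative real axis [27, Sec. 1.2].

Let $\beta_0=1$ and $\beta_1=\sqrt2$. For $w\in\{0,1\}$, define
$$
a_w(z)=c_w\int_0^1E_\gamma(-s^2z^2)^2\,s^{\beta_w}\,ds,\qquad b_w(z)=a_w(z+z^3)(1+3z^2).
$$
On the real line,
$$a_w(\xi)\asymp(1+|\xi|)^{-1-\beta_w},\qquad b_w(\xi)\asymp(1+|\xi|)^{-1-3\beta_w}.$$
Choose $c_w$ so that both are probability densities. The same upper bounds hold in a double sector about the real axis, and both functions are $O(\exp(C|z|^\rho))$ on $\mathbb C$.

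These properties imply (9). Fix a small $\eta>0$. If $|z|\le\eta|\xi|$, use the bound in the sector. Otherwise use the global bound, noting that $1/a_w(\xi)$ and $1/b_w(\xi)$ are then at most polynomial in $|z|$.

Let $w$ be a fair bit, and let $x_1$ have conditional density $b_w$. Let $x_2=w+v_2$, with $v_2$ an independent standard Gaussian variable, and take $g_1,g_2$ to be the identity. The variable $x_1+x_1^3$ has conditional density $a_w$. By Lemma 3, both $(x_1,x_2)$ and $(x_1+x_1^3,x_2)$ have the form $\boldsymbol u+\boldsymbol v$ with noise of exponent $\alpha$.

Suppose that $(x_1,x_2)$ is degenerate, with $T$ increasing. Let $F_0,F_1$ be the CDFs of $b_0,b_1$. The conditional CDFs given $x_2$ are mixtures of $F_0$ and $F_1$ with varying weights. So each $F_w$ is an entire function of $T$.

It follows that $F_w(\xi)\asymp T(\xi)^{k_w}$ as $\xi\to-\infty$, for positive integers $k_w$. But $F_w(\xi)\asymp|\xi|^{-3\beta_w}$, so $k_1/k_0=\sqrt2$, which is impossible. ∎

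## Appendix F: Proof of Proposition 2

Let $F_0,F_1$ be the true conditional CDFs of $u+v$, and let $\hat h=\hat f\circ g$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the true model has cost $O(\sqrt{\log N/N})$ in (5), almost surely. Hence
$$
\eta_N:=\max_j\sup_\xi\big|F_{\hat\theta,j}(\hat h(\xi))-F_j(\xi)\big|=O\big(\sqrt{\log N/N}\big).
$$
For $\theta\in\mathcal P$, put $h_\theta=F_{\theta,0}^{-1}\circ F_0$ and
$$
D(\theta)=\int_{-R}^R(F_{\theta,1}\circ h_\theta-F_1)^2\,d\xi,\qquad\Delta(\theta)=\int_{-R}^R(h_\theta'-1)^2\,d\xi .
$$
Uniformly in $\theta$, the function $F_{\theta,1}$ is Lipschitz, and $F_{\theta,0}^{-1}$ is Lipschitz on compact subsets of $(0,1)$. So for large $N$ we have $|\hat h-h_{\hat\theta}|\le C\eta_N$ on $[-R,R]$, and
$$
D(\hat\theta)\le C\eta_N^2,\qquad e_N\le C\eta_N+\sqrt{2R\,\Delta(\hat\theta)}. \tag{13}
$$

If $D(\theta)=0$, then by analyticity $F_j=F_{\theta,j}\circ h_\theta$ on $\mathbb R$ for both $j$. Theorem 2(a) and the argument of Appendix B show that $h_\theta$ is affine. Its slope is $1$, because $\log F_0(\xi)$ and $\log F_{\theta,0}(\xi)$ are both asymptotic to $-\xi^2/2$ at $-\infty$. Thus $D(\theta)=0$ implies $\Delta(\theta)=0$.

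Both $D$ and $\Delta$ are continuous on $\mathcal P$, which is compact in the weak topology. Therefore (13) gives $e_N\to0$.

In the finite-alphabet case, parametrize $\theta$ by its atoms and weights, which range over a compact polytope. By the analytic implicit function theorem, $D$ and $\Delta$ are real analytic near this polytope. For two such nonnegative functions, with $\Delta$ vanishing on the polytope wherever $D$ does, the Łojasiewicz inequality [28, Thm. 6.4] gives $\Delta\le CD^{\kappa'}$ for some $\kappa'>0$. The polynomial rate follows from (13). ∎
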